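# A Harmonic-Mean Guarantee for Robust-Optimal Control of an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the transmission time of an energy harvesting transmitter with an unlimited battery, a static Gaussian channel, a given amount of data and an unknown harvesting rate. The known online guarantee is $\min\{T^*,2T_{\rm off}\}$, where $T^*$ is the minimum worst-case time and $T_{\rm off}$ is the offline optimum. We give a design that finishes within the harmonic mean of $T^*$ and $T_{\rm off}$ when the peak power is large enough, and within an explicit modification of this mean for every peak power. Under event-triggered monitoring, $T_{\rm off}$ refers to the energy reported by the events. As a function of these two times and the peak-power transmission time, the bound is the best that any robust-optimal design can achieve, at every value of $T_{\rm off}$ simultaneously. The matching instances have low signal-to-noise ratio (SNR). The existing robust-optimal design does not meet the bound. For the new design, the ratio to $T_{\rm off}$ also tends to one as the offline rate grows.

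## I. Introduction

### A. Motivation and Related Work

When all energy arrivals are known in advance, the minimum transmission time $T_{\rm off}$ can be computed offline [2]. When nothing is known about them, online designs have been assessed in two frameworks.

The first is robust-optimal control. Cong and Zhou [1, Theorem 1] gave an event-triggered design that attains the minimum worst-case time $T^*$. If $T^*=\infty$, their design finishes on the largest possible set of harvesting rates. At each event it plans the fastest transmission that needs no further energy.

The second is competitive analysis. Vaze [3] showed that the same planning rule, applied at every arrival and called the *lazy* rule, finishes within $2T_{\rm off}$. Zheng, Zhou and Niu [4] proved that the factor 2 cannot be reduced over all instances. The factor 2 is also optimal with a harvesting receiver [5], and with continuous energy and data arrivals [6].

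Together these results give $\min\{T^*,2T_{\rm off}\}$. This bound promises no benefit from harvesting even when the harvest could halve the transmission time. Iancu and Trichakis [7] pointed out the same weakness in robust optimization generally: a worst-case optimal solution may be inefficient away from the worst case. We therefore ask: *what is the best guarantee that a robust-optimal design can offer at each value of the offline time?*

### B. Our Contributions

Let $T_{\min}$ be the transmission time at peak power. In the model of [1], we construct a *boosted design* whose transmission time satisfies

$$\mathcal T\le\max\left\{\frac{2}{1/T_{\rm off}+1/T^*},\;T_{\rm off}+T_{\min}\Big(1-\frac{T_{\rm off}}{T^*}\Big)\right\}$$

for every harvesting rate (Theorem 1). This inequality implies both the robust optimality of [1] and the factor 2 of [3]. It is strictly smaller than their minimum whenever $T_{\rm off}<T^*<\infty$. A second bound in Theorem 1 gives a ratio of $1+O(\ln x/x)$ for large offline rates $x$, and it also applies when $T^*=\infty$.

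Theorem 2 shows that no smaller function of $(T_{\min},T_{\rm off},T^*)$ can be guaranteed by a robust-optimal design. With Proposition 2, it also determines, in the low-SNR limit, how much a forecast of $T_{\rm off}$ can gain when the worst-case time may exceed $T^*$. Proposition 3 bounds the number of events needed, and Proposition 4 shows that the lazy rule violates the displayed inequality.

Several ideas come from earlier work. The second stage of our design is the rule of [1], [3]. Comparing the online and offline states at the end of the offline transmission, and using two indistinguishable harvests for a lower bound, follow [3]. Weighting energy by its marginal rate is a standard primal–dual device for online concave allocation [8]. The forecast question is of the kind studied in [9]. The new ingredients are the boost stage, the choice of its rate, and the inequalities that lead to the harmonic mean.

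### C. Paper Organization and Notation

Section II gives the model and Section III states the problem. Section IV defines and analyzes the boosted design. Section V contains the main results, Section VI compares them with the existing design, and Section VII concludes. The proofs are in the appendices.

Data are measured in nats and $1/\infty=0$. We write

$$P(u)=e^u-1,\qquad c(u)=\frac{P(u)}{u}=\int_0^1e^{\sigma u}\,d\sigma,\qquad c[u,v]=\frac{c(v)-c(u)}{v-u}.$$

Thus $P(u)$ is the power and $c(u)$ the energy per nat at rate $u$. On the whole real line, $c$ and $c'$ are positive, increasing and convex, and $e^{-u}c(u)=c(-u)$.

## II. System Model and Event-Trigger Approach

### A. System Model

At time $0$ the transmitter holds energy $E_0\ge0$ and data $Q_0>0$. Its battery is unlimited. The harvesting rate $H\ge0$ is locally integrable and otherwise arbitrary. The peak power is $p_{\max}\in(0,\infty]$, so the peak rate is $\bar u=\ln(1+p_{\max})$ and $T_{\min}=Q_0/\bar u$.

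Let $A(t)$ be the cumulative energy reported to the transmitter, including $E_0$. We call it the *supply*. A *schedule* is a measurable rate $u(t)\in[0,\bar u]$ for which the battery level and the queue,

$$E(t)=A(t)-\int_0^tP(u),\qquad Q(t)=Q_0-\int_0^tu,$$

remain nonnegative. Its transmission time $\mathcal T$ is the first time at which $Q=0$. A *design* chooses the schedule causally from $A$.

### B. Event-Trigger Based Control

As in [1], a threshold $\varepsilon>0$ triggers an event whenever another $\varepsilon$ units have been harvested. A plan made at an event uses only the energy present at that event. Hence

$$A(t)=E_0+\varepsilon\Big\lfloor\varepsilon^{-1}\int_0^tH\Big\rfloor .$$

We also allow continuous monitoring, written $\varepsilon=0$, for which $A(t)=E_0+\int_0^tH$. Theorem 1 holds as well for any nondecreasing, right-continuous step supply with $A(0)=E_0$ and finitely many jumps in bounded intervals.

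## III. Problem Description

Let $T_{\rm off}$ be the infimum of the transmission times of all schedules for $A$. For $\varepsilon=0$ this is the usual offline optimum. For $\varepsilon>0$ it is the optimum of a planner that knows all event times in advance.

By Jensen's inequality, a schedule that finishes at time $T$ requires

$$A(T)\ge Q_0\,c(Q_0/T).\tag{1}$$

Define the *balanced rate* $\zeta(t)\ge0$ and the *base rate* $a$ by

$$c(\zeta(t))=\max\{1,E(t)/Q(t)\},\qquad a=\min\{\zeta(0),\bar u\}.$$

Transmitting at rate $a$ needs no harvest, and by (1) nothing is faster when $H=0$. The minimum worst-case time is therefore $T^*=Q_0/a$, and $T_{\min}\le T_{\rm off}\le T^*$.

**Definition 1 (Robust Optimality [1]).** If $T^*<\infty$, a design is robust-optimal when it finishes by $T^*$ for every $H$. If $T^*=\infty$, it is robust-optimal when it finishes for every $H$ on which some design with the same threshold finishes.

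**Problem 1 (Best Robust-Optimal Guarantee).** Find the smallest function of $(T_{\min},T_{\rm off},T^*)$ such that, for all $E_0,Q_0,p_{\max}$ and $\varepsilon$, some robust-optimal design keeps $\mathcal T$ below this function for every $H$.

## IV. Analysis of the Boosted Design

The lazy rule spreads a small harvest over the whole remaining queue, so it reacts slowly to a run of small arrivals. The boosted design spends new energy at once, at a fixed higher rate.

**Definition 2 (Boost Rate).** The boost rate $b\ge0$ is the solution of

$$c(-b)=\frac1{1+a}.\tag{2}$$

Explicitly, $b=1+a+W_0\big(-(1+a)e^{-1-a}\big)$, where $W_0$ is the principal branch of the Lambert function. We put $\theta=b-a$ and $\hat b=\min\{b,\bar u\}$. If $a=0$, then $b=\theta=0$.

**Lemma 1 (Properties of the Boost Rate).** Let $a>0$ and $\tau=b/(2a)$. Then:

1. $0<\theta<\min\{a,1\}$.
2. $c(\theta)+c(-a)\le2$.
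3. $\tau\,c[a,b+\tau w]\le c[a,a+w]$ for every $w>0$.

*Proof:* See Appendix A.

The *surplus* $S=E-c(a)Q$ is the energy not needed to finish at the base rate. Transmitting at rate $u$ drains it at the rate

$$F(u)=P(u)-c(a)u=u\,(c(u)-c(a)),$$

which is increasing on $[a,\infty)$ with $F(a)=0$.

**Definition 3 (Boosted Design).**

- *Stage I* lasts while $\zeta<\hat b$. At each event $t_n$, plan the rate $\hat b$ for a duration $S(t_n)/F(\hat b)$, followed by the rate $a$. Under continuous monitoring, use $u=F^{-1}(\dot U)$, where
$$U(t)=\min_{0\le s\le t}\{A(s)-E_0+F(\hat b)(t-s)\}$$
is the output of a constant-rate server [10].
- *Stage II* starts at the first time $t_{\rm II}$ at which $Q>0$ and $\zeta\ge\hat b$. From then on, use $u=\min\{\zeta,\bar u\}$.

If $a=0$ or $a=\bar u$, Stage I is empty.

**Lemma 2 (Trajectory).** The boosted design defines a schedule with the following properties.

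1. In Stage I, $S\ge0$ and $a\le u\le\hat b$, with $u=\hat b$ whenever $S>0$. In Stage II, $\zeta$ is nondecreasing. In particular, $u\ge a$ until completion.
2. If $\zeta(t)\le\xi$ and $u\le\xi$ on $[0,t]$, then $A(t)\le Q_0c(\xi)$.
3. Freezing the supply at its value at any time $T$ does not decrease the transmission time.

*Proof:* See Appendix B.

The next result bounds how far the design can lag behind a schedule that knows the future.

**Proposition 1 (Remaining Time).** Suppose that some schedule finishes at time $T<T^*$, that $A$ is constant after $T$, and that the boosted design has $Q(T)>0$. Put

$$x=Q_0/T,\qquad D=\mathcal T-T,\qquad z=\max\{\hat b,\min\{\zeta(T),\bar u\}\}.$$

Then $z\ge x$. If $t_{\rm II}\le T$, then

$$zD\le T\big[\theta+\ln(1+x+xz/2)\big].\tag{3}$$

If $a>0$ and $b<\zeta(T)<\bar u$, then

$$(1+a)\,D\,\big[c(zD/T)-c(-z)\big]\le Q_0-a\mathcal T.\tag{4}$$

*Proof:* See Appendix C.

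## V. Solution to Problem 1 and Discussion on the Triggering Condition

### A. Optimal Guarantee

For $R\ge T_{\min}$, define

$$\Phi(T,R)=\max\left\{\frac{2}{1/T+1/R},\;T+T_{\min}\Big(1-\frac TR\Big)\right\}.$$

This function is nondecreasing in $T$. For $T_{\min}\le T\le R$ it is at most $\min\{R,2T\}$, and it equals the harmonic mean whenever $1/T_{\min}\ge1/T+1/R$.

**Theorem 1 (Harmonic-Mean Guarantee).** For all $E_0\ge0$, $Q_0>0$, $p_{\max}\in(0,\infty]$ and $\varepsilon\ge0$, and every $H$ with $T_{\rm off}<\infty$, the boosted design satisfies

$$\mathcal T\le\Phi(T_{\rm off},T^*).\tag{5}$$

With $x=Q_0/T_{\rm off}$, it also satisfies

$$\frac{\mathcal T}{T_{\rm off}}\le1+\frac{\theta+\ln(1+x+x^2/2)}{x}.\tag{6}$$

*Proof:* See Appendix D.

**Remark 1.** Inequality (5) gives $\mathcal T\le T^*$, and it gives $\mathcal T<\infty$ whenever any schedule finishes. So the boosted design is robust-optimal for every threshold. When $T^*=\infty$, (5) reduces to the known factor 2. In that case $\theta=0$, and (6) is strictly below 2 for every $x>0$.

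We prove the converse in a form that also covers designs with a larger worst-case time $T_{\rm w}$.

**Theorem 2 (Converse).** Fix times $T>0$ and $0\le T_{\min}\le T<T^*\le T_{\rm w}$, where $T_{\rm w}=\infty$ only if $T^*=\infty$. Define $T^\dagger$ by

$$\frac1{T^\dagger}=\frac1{T_{\rm w}}+\sqrt{\Big(\frac1{T^*}-\frac1{T_{\rm w}}\Big)\Big(\frac1T-\frac1{T_{\rm w}}\Big)}.\tag{7}$$

For each $Q_0>0$, take $\varepsilon=0$, $\bar u=Q_0/T_{\min}$ and $E_0=Q_0c(Q_0/T^*)$. There is a harvesting rate with $T_{\rm off}=T$ on which

$$\mathcal T\ge\Phi(T,T^\dagger)-o(1)\qquad(Q_0\to0).$$

This holds uniformly over all designs with worst-case time at most $T_{\rm w}$ if $T^*<\infty$, and over all robust-optimal designs if $T^*=\infty$.

*Proof:* See Appendix E.

For $T_{\rm w}=T^*$ we have $T^\dagger=T^*$. At $T_{\rm off}=T^*$, the bound (5) equals $T_{\rm off}$ and cannot be lowered. Hence **$\Phi(T_{\rm off},T^*)$ is the solution to Problem 1**.

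**Corollary 1 (Regret).** If $T^*<\infty$ and $T_{\min}\le T^*/5$, the boosted design satisfies

$$\mathcal T-T_{\rm off}\le(3-2\sqrt2)\,T^*\approx0.172\,T^*.$$

No smaller constant holds for robust-optimal designs over all such instances.

*Proof:* Put $\phi=T_{\rm off}/T^*$. The first term of $\Phi$ exceeds $T_{\rm off}$ by $T^*\phi(1-\phi)/(1+\phi)$, whose maximum is $(3-2\sqrt2)T^*$ at $\phi=\sqrt2-1$. The second exceeds it by at most $T_{\min}(1-T_{\min}/T^*)\le0.16\,T^*$. Theorem 2 at $\phi=\sqrt2-1$ gives the converse. ∎

Theorem 2 applies even to designs tuned to the value $T$. The next result shows that, for such designs, (7) is the exact low-SNR trade-off.

**Proposition 2 (Forecast of the Offline Time).** Let $T>0$ and $T_{\min}\le T<T^*\le T_{\rm w}<\infty$. Let $\alpha$ be the largest number in $[a,Q_0/T]$ with

$$TP(\alpha)+(T_{\rm w}-T)\,P\Big(\frac{Q_0-\alpha T}{T_{\rm w}-T}\Big)\le E_0.\tag{8}$$

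There is a design that always finishes by $T_{\rm w}$, and that finishes by $\Phi(T,Q_0/\alpha)$ whenever $T_{\rm off}\le T$. On the instances of Theorem 2, $Q_0/\alpha\to T^\dagger$ as $Q_0\to0$.

*Proof:* See Appendix F.

### B. Discussion on the Triggering Threshold

For $\varepsilon>0$, the benchmark in Theorem 1 uses only the reported energy. With geometrically spaced thresholds, we can compare with the offline time $T^0_{\rm off}$ of the true harvest.

**Proposition 3 (Geometric Thresholds).** Let $0<a<\bar u<\infty$ and $\eta>0$. Trigger event $n$ when $E_0+\int_0^tH$ reaches $Q_0+(1+\eta)^n(E_0-Q_0)$, for $n=1,\dots,N$, where

$$N=\left\lceil\log_{1+\eta}\frac{c(\bar u)-1}{c(a)-1}\right\rceil.$$

Then the boosted design satisfies $\mathcal T\le\min\{T^*,(1+\eta)\Phi(T^0_{\rm off},T^*)\}$.

*Proof:* See Appendix G.

## VI. Comparison with the Existing Design

For $p_{\max}=\infty$, the guarantees compare as follows, in units of $T^*$.

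| $T_{\rm off}$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| $\min\{T^*,2T_{\rm off}\}$, from [1], [3] | 0.2 | 0.5 | 1 | 1 |
| Theorem 1 | 0.182 | 0.4 | 0.667 | 0.857 |

The first scenario of [1] has $E_0=1$, one bit of data and $p_{\max}=3$, so $T^*=1$ and $T_{\min}=1/2$. There the earlier guarantee is $1$ for every harvest, while (5) gives $(1+T_{\rm off})/2$.

The boost stage cannot simply be omitted.

**Proposition 4 (Lazy Rule).** With $p_{\max}=\infty$ and $\varepsilon=0$, the rule $u=\zeta$ of [1], [3] violates (5) on some instances.

*Proof:* See Appendix H.

The violation in our example is small. Its role is to show that the optimal guarantee requires a different design.

## VII. Conclusion

We have determined the best guarantee that a robust-optimal energy harvesting transmitter can offer in terms of its offline, worst-case and peak-power transmission times. When the peak power is large enough, it is the harmonic mean of the first two, and a two-stage design attains it for every harvest.

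This optimality is over all instances that share the three times. At a fixed SNR better guarantees can hold, as (6) shows. We do not claim that (6) is tight, and the exact optimum at each fixed SNR remains open.

## Appendix A: Proof of Lemma 1

*Part 1.* By (2), $1+a=b/(1-e^{-b})=\frac b2+\frac b2\coth\frac b2>1+\frac b2$. So $b<2a$, that is, $\theta<a$. Also $\theta=1-1/c(b)\in(0,1)$.

*Part 2.* Both $a$ and $\theta$ increase with $b$ and vanish as $b\to0$. Since $1-\theta=(1+a)e^{-b}$, we may put

$$\lambda=1-(1-\theta)e^\theta=1-(1+a)e^{-a}.$$

Then $c'(\theta)=\lambda/\theta^2$, $c'(-a)=\lambda/a^2$, and $d\lambda=\theta e^\theta d\theta=ae^{-a}da$. Hence

$$\frac{d}{d\lambda}\big[c(\theta)+c(-a)\big]=\lambda\Big(\frac{e^{-\theta}}{\theta^3}-\frac{e^a}{a^3}\Big).$$

The sum equals 2 at $\lambda=0$, so it suffices to prove $a\le\theta e^{b/3}$. Substitute

$$a=\frac{(b-1)e^b+1}{e^b-1},\qquad\theta=\frac{e^b-1-b}{e^b-1},\qquad\sigma=\frac b3.$$

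This gives

$$\theta e^{b/3}-a=\frac{2e^{2\sigma}\cosh\sigma}{e^b-1}\,(2\sinh\sigma+\tanh\sigma-3\sigma).$$

The last factor is nonnegative (the hyperbolic Huygens inequality). Indeed, it vanishes at $0$, and its derivative $2\cosh\sigma+\cosh^{-2}\sigma-3$ is nonnegative by the AM–GM inequality.

*Part 3.* Direct integration gives

$$a\,c[a,a+w]=\int_0^1e^{tw}(e^a-e^{at})\,dt.$$

Apply this with $\theta+\tau w$ in place of $w$, rescale $t$ by $\tau$, and subtract. We obtain

$$a\big(c[a,a+w]-\tau c[a,b+\tau w]\big)=\int_0^1e^{tw}g(t)\,dt,$$

where

$$g(t)=e^a-e^{at}-\big(e^{a+t\theta/\tau}-e^{2at}\big)\mathbf 1\{t\le\tau\}.$$

On $[0,\tau]$, $g$ is an exponential sum with exponents $0<\theta/\tau<a<2a$ and coefficient signs $+,-,-,+$. By Descartes' rule [11, Part V], such a sum has no more real zeros, counted with multiplicity, than its coefficients have sign changes. Here that number is two.

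We have $g(0)=0$, and $g(t)=e^a-e^{at}>0$ on $[\tau,1)$. So there is $t_1\in[0,\tau)$ with $g\le0$ on $[0,t_1]$ and $g\ge0$ on $[t_1,1]$. Therefore

$$\int_0^1e^{tw}g\ge e^{t_1w}\int_0^1g.$$

Finally, $\int_0^1(e^a-e^{at})\,dt=e^a(1-c(-a))$ and $a\tau c[a,b]=\frac12e^a(c(\theta)-c(-a))$. Thus

$$\int_0^1g=\tfrac12e^a\big(2-c(\theta)-c(-a)\big),$$

which is nonnegative by Part 2. ∎

## Appendix B: Proof of Lemma 2

*Part 1.* If Stage I is nonempty, then $E_0=c(a)Q_0$, so

$$S(t)=A(t)-E_0-\int_0^tF(u).$$

For a step supply, the Stage I claims follow from the plan. The planned boost lasts less than $Q/\hat b$, because $\zeta<\hat b$.

For a continuous supply, $U$ is nondecreasing and $F(\hat b)$-Lipschitz, and $S=A-E_0-U\ge0$. Where $S(t)>0$, the minimum defining $U$ is not attained near $s=t$, so $\dot U=F(\hat b)$.

In Stage II, $u$ is a locally Lipschitz function of $E/Q$, so the trajectory exists and is unique while $Q>0$. Jumps of $A$ increase $E/Q$. Elsewhere,

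$$\frac{d}{dt}\frac EQ=\frac{\dot A+u\,(E/Q-c(u))}{Q}\ge0.$$

Hence $\zeta$ is nondecreasing and $E\ge0$.

*Part 2.* We have $E(t)\le c(\xi)Q(t)$ and $\int_0^tP(u)\le c(\xi)(Q_0-Q(t))$. Add the two inequalities.

*Part 3.* If $t_{\rm II}\le T$, the rate under the frozen supply stays at $\min\{\zeta(T),\bar u\}$. By Part 1, the actual rate is at least this.

Otherwise, the rate under the frozen supply is $\hat b$ for a duration $S(T)/F(\hat b)$ and then $a$. Under the actual supply, $S(t)\ge S(T)-F(\hat b)(t-T)$ throughout Stage I. So the actual rate is at least $\hat b$ for that duration, and at least $a$ afterwards. ∎

## Appendix C: Proof of Proposition 1

Let $y$ be the schedule that finishes at $T$, and let $u,E,Q$ refer to the boosted design. Then $u\le z$ throughout, and

$$Q(T)=\int_0^T(y-u).$$

If $\zeta(T)\ge\bar u$, then $z=\bar u\ge x$. Otherwise, (1) and Lemma 2 give $Q_0c(x)\le A(T)\le Q_0c(z)$. So $z\ge x$ in both cases. If $t_{\rm II}\le T$, the rate after $T$ is $z$, and $Q(T)=zD$.

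We will use the identity

$$e^{-v}=e^{-z}+\int_{v_0}^ze^{-\xi}\,\mathbf 1\{v\le\xi\}\,d\xi,\qquad v_0\le v\le z.\tag{9}$$

*Proof of (3).* Put $v=\max\{u,\hat b\}$. This function is nondecreasing, and $v\le u+\theta$. Let $T_1$ be the smaller of $T$ and the first time at which $\zeta\ge\bar u$. Between $T_1$ and $T$ we have $u=\bar u\ge y$, so

$$Q(T)\le\theta T+\int_0^{T_1}(y-v).$$

For $t<T_1$ we have $\zeta(t)\le v(t)$, and hence $A(t)\le Q_0c(v(t))$ by Lemma 2. So $y$ spends at most $Q_0c(\xi)$ on the initial interval $\{t<T_1:v(t)\le\xi\}$. By (9) with $v_0=0$,

$$\int_0^{T_1}e^{-v}P(y)\le Q_0\Big[c(-z)+\int_0^zc(-\xi)\,d\xi\Big]\le Q_0\Big(1+\frac z2\Big).$$

The last step holds because the bracket equals 1 at $z=0$ and has derivative $\int_0^1(1-\sigma)e^{-\sigma z}d\sigma\le\frac12$.

Thus $\int_0^{T_1}e^{y-v}\le T_1+Q_0(1+z/2)$. Jensen's inequality and the monotonicity of $t\mapsto t\ln(1+C/t)$ now give

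$$\int_0^{T_1}(y-v)\le T_1\ln\Big(1+\frac{Q_0(1+z/2)}{T_1}\Big)\le T\ln(1+x+xz/2).$$

This proves (3).

*Proof of (4).* Here $\hat b=b$, $z=\zeta(T)$ and $t_{\rm II}\le T$. Let $s$ be the last time $t\le t_{\rm II}$ with $S(t^-)=0$, where values at $0^-$ are the initial values. By Lemma 2, $u$ is nondecreasing on $(s,\mathcal T)$, with values in $[b,z]$.

Redefine $v=a$ before $s$ and $v=u$ after $s$. Put

$$V=\int_0^{\mathcal T}(u-a)=Q_0-a\mathcal T,\qquad V_1=\int_0^s(u-a),\qquad J=\int_0^Te^{-v}(e^y-e^u).$$

We bound $J$ from both sides.

*Upper bound.* For $a<\xi<z$, let $t_\xi=\inf\{t:v(t)>\xi\}\in[s,T]$. Feasibility of $y$ gives $\int_0^t(e^y-e^u)\le E(t^-)$ for all $t\le T$. By (9) with $v_0=a$,

$$J\le e^{-z}E(T)+\int_a^ze^{-\xi}E(t_\xi^-)\,d\xi.$$

The first term equals $c(-z)Q(T)$. We split the integral at $b$.

- For $\xi<b$, we have $t_\xi=s$ and $E(s^-)=c(a)Q(s)$. Moreover,
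$$\int_a^be^{-\xi}c(a)\,d\xi=\theta\,c(-a)\,c(-\theta)\le\theta\,c(-b),$$
by Chebyshev's integral inequality for the decreasing functions $e^{-\sigma a}$ and $e^{-\sigma\theta}$ on $[0,1]$.
- For $\xi\ge b$, we have $\zeta\le\xi$ before $t_\xi$. Hence $e^{-\xi}E(t_\xi^-)\le c(-\xi)Q(t_\xi)\le c(-b)Q(t_\xi)$.

Since $Q(t_\xi)=\int_{t_\xi}^{\mathcal T}u$, Fubini's theorem gives

$$\int_a^zQ(t_\xi)\,d\xi=\int_s^{\mathcal T}u(u-a)\le z(V-V_1).$$

Therefore

$$J\le c(-z)Q(T)+z\,c(-b)\,(V-V_1).\tag{10}$$

*Lower bound.* Put $q=Q(T)/T$. Since $\int_0^T(y-v)=qT+V_1$, Jensen's inequality gives

$$\int_0^Te^{y-v}\ge Te^{q+V_1/T}\ge Te^q+V_1.$$

Before $s$ we have $0\le u-a\le\theta$, so $\int_0^Te^{u-v}\le T+c(\theta)V_1$. By Lemma 1,

$$c(\theta)-1\le1-c(-a)\le1-e^{-b}=b\,c(-b)\le z\,c(-b).$$

Thus

$$J\ge c(q)Q(T)-z\,c(-b)\,V_1.\tag{11}$$

Combining (10) and (11) gives $Q(T)[c(q)-c(-z)]\le z\,c(-b)V$. With $Q(T)=zD$ and (2), this is (4). ∎

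## Appendix D: Proof of Theorem 1

Since $u\ge a$, we have $\mathcal T\le T^*$. This proves both bounds when $T_{\rm off}=T^*$.

Otherwise, it suffices to prove them with $T_{\rm off}$ replaced by the transmission time $T<T^*$ of an arbitrary schedule, and then to let $T\downarrow T_{\rm off}$. We may assume $Q(T)>0$. By Lemma 2, we may also assume that $A$ is constant after $T$. We use the notation of Proposition 1 and put $w=x-a>0$.

*Step 1: (6) when $t_{\rm II}\le T$.* The bracket in (3) is concave in $z$ and positive at $z=0$, so its ratio to $z$ is decreasing. Since $z\ge x$, (6) follows.

If $a=0$, then $t_{\rm II}=0$ and $\theta=0$. In that case (6) gives $\mathcal T<2T$, which is (5). From now on let $a>0$.

*Step 2: (5) when $\zeta(T)\ge\bar u$.* Here

$$D=\frac{Q(T)}{\bar u}\le\frac{Q_0-aT}{\bar u}=T_{\min}\Big(1-\frac T{T^*}\Big).$$

*Step 3: (5) when $\zeta(T)<\bar u$.* We prove $\mathcal T\le2Q_0/(x+a)$, which is the harmonic mean of $T$ and $T^*$. Put

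$$V=Q_0-a\mathcal T=wT-aD,\qquad z_0=\tau(x+a)=b+\tau w.$$

The claim is equivalent to each of the three inequalities

$$V\ge\frac{Q_0w}{x+a},\qquad V\ge xD,\qquad D\le\frac{wT}{x+a}.$$

Suppose first that $z\le z_0$. The design ends with an empty battery, so by (1),

$$\int_0^{\mathcal T}F(u)=A(T)-c(a)Q_0\ge Q_0\,w\,c[a,x].$$

For $a\le u\le z_0$, convexity of $c$ and Part 3 of Lemma 1 give

$$F(u)\le(u-a)\,z_0\,c[a,z_0]\le(u-a)(x+a)\,c[a,x].$$

Integrating yields $V\ge Q_0w/(x+a)$.

Suppose next that $z>z_0$. Then $b<z=\zeta(T)<\bar u$, so (4) applies. If the claim failed, we would have $D>wT/(x+a)$, and hence $zD/T>\tau w$.

The intervals $[-b-\tau w,\tau w]$ and $[-b,0]$ have the same midpoint. The mean of the convex function $c'$ is therefore at least as large on the longer one. So

$$c(zD/T)-c(-z)>c(\tau w)-c(-b-\tau w)\ge\frac{b+2\tau w}{b}\big(1-c(-b)\big)=\frac xa\cdot\frac a{1+a}.$$

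Now (4) gives $V>xD$, which contradicts the failure of the claim.

*Step 4: (6) when $t_{\rm II}>T$.* Here $x\le z=\hat b\le b$, so $w\le\theta$. Step 3 applies and gives $D/T\le w/(x+a)\le\theta/x$. ∎

## Appendix E: Proof of Theorem 2

Put $x=Q_0/T$ and $s=E_0/P(x)=Tc(a)/c(x)$. Then $s<T$, and $s\to T$ as $Q_0\to0$. Let $H_T$ equal $P(x)$ on $[s,T]$ and $0$ elsewhere. The constant rate $x$ is feasible for $H_T$, and (1) shows that $T_{\rm off}=T$.

A design cannot distinguish $H_T$ from $H=0$ before time $s$. Let $X$ be the fraction of the data that it sends by then.

Since $P(u)\ge u+u^2/2$, a schedule that finishes with energy at most $Q_0c(\rho)$ satisfies

$$\int u^2\le2Q_0(c(\rho)-1)=Q_0\rho\,(1+O(\rho)).\tag{12}$$

If $T^*<\infty$, apply (12) under $H=0$ with $\rho=a$. The Cauchy–Schwarz inequality gives

$$\frac{X^2}{s}+\frac{(1-X)^2}{T_{\rm w}-s}\le\frac1{T^*}+o(1).$$

The larger root of the limiting equation

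$$\frac{X^2}{T}+\frac{(1-X)^2}{T_{\rm w}-T}=\frac1{T^*}\tag{13}$$

is $X^\dagger=T/T^\dagger<1$. Hence $X\le X^\dagger+o(1)$.

If $T^*=\infty$, then $E_0=Q_0$, and $X>0$ would imply $E(s)<Q(s)$. A positive later harvest smaller than $Q(s)-E(s)$ would then leave the design unable to finish, although the boosted design finishes on that harvest. So robust optimality forces $X=0=X^\dagger$.

Under $H_T$, assume $\mathcal T<\infty$, since otherwise there is nothing to prove. Inequality (12) with $\rho=x$ and the peak constraint give

$$\frac{X^2}s+\frac{(1-X)^2}{\mathcal T-s}\le\frac1T+o(1),\qquad\mathcal T-s\ge(1-X)T_{\min}.$$

As $X$ is bounded away from 1, it follows that

$$\mathcal T\ge T+\max\Big\{T\,\frac{1-X}{1+X},\;(1-X)T_{\min}\Big\}-o(1).$$

The maximum is decreasing in $X$. At $X=X^\dagger$, the right side is $\Phi(T,T^\dagger)-o(1)$. None of the error terms depends on the design. ∎

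## Appendix F: Proof of Proposition 2

The value $\alpha=a$ satisfies (8). The value $Q_0/T$ does not, because $T<T^*$. So $\alpha$ exists and $\alpha<\bar u$.

Run the boosted design on the virtual supply $\max\{A,Q_0c(\alpha)\}$, whose base rate is $\alpha$. It transmits at rate $\alpha$ until the two supplies coincide. By (8), this is feasible up to time $T$.

If $A(T)<Q_0c(\alpha)$, switch at time $T$ to the constant rate that finishes at $T_{\rm w}$. This is feasible by (8), and the rate is at most $a$. Otherwise continue, and finish by $Q_0/\alpha\le T_{\rm w}$.

If $T_{\rm off}\le T$, then (1) and the right-continuity of $A$ rule out the switch. The virtual supply has offline time at most $T$, so Theorem 1 gives $\mathcal T\le\Phi(T,Q_0/\alpha)$.

For the limit, put $X=\alpha T/Q_0\in[T/T^*,1]$. Subtract $Q_0$ from both sides of (8) and divide by $Q_0^2/2$. The two sides converge uniformly to those of (13), so $\limsup X\le X^\dagger$.

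If $T_{\rm w}=T^*$, then $X\ge T/T^*=X^\dagger$. If $T_{\rm w}>T^*$, the limiting inequality is strict on $[T/T^*,X^\dagger)$, so each point of this interval eventually satisfies (8). In both cases $X\to X^\dagger$. ∎

## Appendix G: Proof of Proposition 3

Let $A^0$ be the true supply and $A$ the reported one. Before event $N$,

$$A\ge Q_0+\frac{A^0-Q_0}{1+\eta}.$$

From event $N$ on, $A\ge Q_0c(\bar u)$, which suffices for any schedule.

Take a schedule $y$ for $A^0$ and stretch it to $y(t/(1+\eta))/(1+\eta)$. Put $B=\int_0^ty\le Q_0$. The function $P(u)-u$ is a power series with nonnegative coefficients that starts at $u^2$. Hence, by time $(1+\eta)t$, the stretched schedule uses energy at most

$$B+\frac{A^0(t)-B}{1+\eta}\le Q_0+\frac{A^0(t)-Q_0}{1+\eta}.$$

It is therefore feasible for $A$, and $T_{\rm off}\le(1+\eta)T^0_{\rm off}$. Now apply Theorem 1, the monotonicity of $\Phi$, and $\Phi((1+\eta)T,T^*)\le(1+\eta)\Phi(T,T^*)$. ∎

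## Appendix H: Proof of Proposition 4

Take $Q_0=a(s+1)$ and $E_0=(s+1)P(a)$, so that $T^*=s+1$. Spending $E_0$ evenly on $[0,s]$ leaves

$$a-s\ln\Big(1+\frac{1-e^{-a}}{s}\Big)$$

nats to be sent. Let $\ell_s$ be the time needed to send them at rate $4a/3$. Let $H=P(4a/3)$ on $[s,s+\ell_s]$ and $H=0$ elsewhere. Then $T_{\rm off}\le s+\ell_s$. As $s\to\infty$,

$$\ell_s\to\ell=\frac{3(a-1+e^{-a})}{4a},\qquad\Phi(s+\ell_s,s+1)-s\to\frac{1+\ell}2.$$

The lazy rule reaches time $s$ with $Q=\zeta=a$. It then obeys $c'(\zeta)\dot\zeta=H/Q$ and $\dot Q=-\zeta$. So $\mathcal T-s$ depends on $s$ only through $\ell_s$, and continuously. We may therefore evaluate it at $\ell$.

Write $t=s+\ell\sigma$, $\zeta=aZ$ and $Q=aY$. For small $a$,

$$\ell=\tfrac38a+O(a^2),\qquad H\ell=\tfrac12a^2\big(1+\tfrac13a+O(a^2)\big),\qquad c'(aZ)=\tfrac12\big(1+\tfrac23aZ+O(a^2)\big).$$

Uniformly on $0\le\sigma\le1$, we obtain

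$$\frac{dZ}{d\sigma}=\frac{1+a/3-2aZ/3}{Y}+O(a^2),\qquad\frac{dY}{d\sigma}=-\tfrac38aZ+O(a^2),$$

with $Z(0)=Y(0)=1$. Hence $Z=1+\sigma+O(a)$ and $Y=1-\frac38a(\sigma+\sigma^2/2)+O(a^2)$. Substituting back gives

$$Y(1)=1-\tfrac9{16}a+O(a^2),\qquad Z(1)=2-\tfrac5{12}a+O(a^2).$$

In the limit $s\to\infty$, therefore,

$$\mathcal T-s\to\ell+\frac{Y(1)}{Z(1)}=\frac{1+\ell}2+\frac a{96}+O(a^2).$$

Choosing $a$ small and then $s$ large violates (5). ∎
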